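\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ko}{{\mathrm{Ko}}}
\newcommand{\tv}{{\mathrm{TV}}}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bh}{\mathbf{h}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Changing the number of degrees of freedom\\
of a Student random variable without knowing it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
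\maketitle

\begin{abstract}
For each $\la\ge1$ there is a single Markov kernel that takes the Student
distribution with $p$ degrees of freedom to the one with $\la p$ degrees of
freedom, for all $p\in(0,\infty]$ at once. More generally, the unknown $p$ can be
replaced by any fixed weighted harmonic mean of $p$ and a given
$r\in[1,\infty]$. In contrast, no kernel multiplies every $p$ by a constant
$\la<1$, and no kernel adds $1$ to every positive integer $p$. A map of the
positive integers into themselves can be effected by a kernel only if it is
affine. For the bivariate Student distributions, the restriction $r\ge1$ can be
relaxed to $r>0$.
\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

For real $p>0$, let $S_p$ be Student's distribution with $p$ degrees of freedom,
that is, the probability measure on $\R$ with density
\begin{equation}\label{eq:f}
 f_p(x):=\frac{\Gamma\big(\frac{p+1}2\big)}{\sqrt{\pi p}\,\Gamma\big(\frac p2\big)}
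 \Big(1+\frac{x^2}p\Big)^{-(p+1)/2}.
\end{equation}
Let $S_\infty$ be the standard normal distribution and $f_\infty$ its density.
Throughout, $a:=1/p$, with $1/\infty:=0$ and $1/0:=\infty$, and
$\N:=\{1,2,\dots\}$.

Pinelis \cite{exact} studied the Kolmogorov and total variation distances between
$S_p$ and $S_q$. He showed that $d_\ko(p,q)=\frac12d_\tv(p,q)$, that these
distances decrease when $p$ and $q$ are moved toward each other, and that
\begin{equation}\label{eq:pinelis}
 d_\ko(p,\infty)<C/p\quad\text{for }p\ge4,
\end{equation}
with the best possible constant $C=0.158\dots$. A sharp bound on the ratio
$f_\infty/f_p$ was later given by D\"umbgen, Samworth and Wellner \cite{dsw}, and
refined expansions by Ouimet \cite{ouimet}.

When some change of a parameter brings distributions closer together, the simplest
possible reason is that the change can be produced by processing the observation.
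This suggests a question. \emph{One is handed a single observation from $S_p$ and
is not told the value of $p$. Can one turn it into an observation from $S_{2p}$,
or from $S_{p+1}$?} The quantile transformation is not available, since it depends
on $p$.

For a measure $\nu$ and a Markov kernel $K$, write
$(\nu K)(U):=\int K(x,U)\,\nu(\mathrm{d}x)$. Given a set $P\subseteq(0,\infty]$,
call a map $\psi\colon P\to(0,\infty]$ \emph{realizable on $P$} if there is a
Markov kernel $K$ on $\R$ such that
\begin{equation}\label{eq:def}
 S_pK=S_{\psi(p)}\quad\text{for all }p\in P.
\end{equation}
The identity and the constant maps are trivially realizable. The main result is
that there are others.

\begin{theorem}\label{th:main}
For any $\theta\in[0,1]$ and $r\in[1,\infty]$, the map $\psi$ defined by
\begin{equation}\label{eq:harm}
 \frac1{\psi(p)}=\frac\theta p+\frac{1-\theta}r
\end{equation}
is realizable on $(0,\infty]$. In particular, $p\mapsto\la p$ is realizable on
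$(0,\infty]$ for every real $\la\ge1$.
\end{theorem}

For instance, there is a randomized rule that turns $S_1$ into $S_2$, $S_2$ into
$S_4$, $S_{50}$ into $S_{100}$, and so on, with no error, and leaves $S_\infty$
unchanged. Another one, corresponding to $\theta=\frac12$ and $r=1$, turns every
$S_p$ into $S_{2p/(p+1)}$.

On the other hand, realizability is a severe restriction.

\begin{theorem}\label{th:nec}
Let $\psi$ be realizable on a set $P\subseteq(0,\infty]$.
\begin{enumerate}[(i)]
\item The map $\psi$ is nondecreasing.
\item If $P$ contains real numbers $p_n\to\infty$ such that $\psi(p_n)\to\infty$
and $\limsup_n\psi(p_n)/p_n\le1$, then $\psi(p)=p$ for all $p\in P$.
\item If $P=\N$ and $\psi(\N)\subseteq\N$, then $\psi$ is a constant, or the
identity, or of the form $\psi(p)=\la p+k$ with integers $\la\ge2$ and $k\ge0$.
\end{enumerate}
\end{theorem}

The maps \eqref{eq:harm} correspond exactly to the nondecreasing affine maps of the
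interval $0\le a\le1$ into itself. So the two theorems immediately give

\begin{corollary}\label{cor:iff}\
\begin{enumerate}[(i)]
\item For real $\la>0$, the map $p\mapsto\la p$ is realizable on $(0,\infty]$ if and
only if $\la\ge1$.
\item For real $k\ne0$, the map $p\mapsto p+k$ is not realizable on any unbounded
subset of $(|k|,\infty)$.
\item Let $\psi\colon[1,\infty]\to[1,\infty]$ be such that $1/\psi(p)$ is an affine
function of $1/p$. Then $\psi$ is realizable on $[1,\infty]$ if and only if it is
nondecreasing.
\end{enumerate}
\end{corollary}

Thus, an unknown number of degrees of freedom can be doubled, but it cannot be
increased by one.

The proof of Theorem~\ref{th:main} passes through the plane, where more can be
proved. Let $S_p^{(2)}$ be the bivariate Student distribution, with density
$\frac1{2\pi}(1+|x|^2/p)^{-(p+2)/2}$ on $\R^2$, and let $S^{(2)}_\infty$ be the
standard normal distribution on $\R^2$.

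\begin{theorem}\label{th:plane}
For any $\theta\in[0,1]$ and $b\in[0,\infty)$, there is a Markov kernel $K$ on
$\R^2$ such that $S^{(2)}_{1/a}K=S^{(2)}_{1/(\theta a+b)}$ for all
$a\in[0,\infty)$.
\end{theorem}

Let us return to distances. Call a function $D$ of two probability measures on $\R$
a \emph{divergence} if $D(\mu K,\nu K)\le D(\mu,\nu)$ for all $\mu,\nu$ and all
Markov kernels $K$. Examples are the total variation and Hellinger distances, the
Kullback--Leibler and R\'enyi divergences, the maximal density ratio used in
\cite{dsw}, and the total variation distance between $\mu^{\otimes n}$ and
$\nu^{\otimes n}$ for any fixed $n$.

\begin{corollary}\label{cor:div}
Let $D$ be any divergence.
\begin{enumerate}[(i)]
\item For all $p,q\in(0,\infty]$, $D(S_{\la p},S_{\la q})$ is nonincreasing in
$\la\in(0,\infty)$.
\item If $0<p<q<\infty$ and $q>1$, then
\[
 D(S_p,S_q)\le D(S_{p_*},S_\infty),\quad\text{where}\quad
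 p_*:=\frac{p(q-1)}{q-p}.
\]
\end{enumerate}
\end{corollary}

Part (ii) converts a bound on the error of the normal approximation, in any
divergence, into a bound for two Student distributions. For example, with
$D=d_\tv$ and \eqref{eq:pinelis} it gives
\[
 d_\ko(p,q)<C\,\frac q{q-1}\Big(\frac1p-\frac1q\Big)
 \quad\text{for }4\le p<q<\infty.
\]
This is smaller than the bound $C/p$ on $d_\ko(p,q)$ given in \cite{exact}, and it
vanishes as $q\downarrow p$.

In the language of Blackwell \cite{blackwell}, \eqref{eq:def} says that the
experiment $(S_p)_{p\in P}$ is at least as informative as
$(S_{\psi(p)})_{p\in P}$. The familiar exact comparisons with a continuous
parameter mostly concern location, scale, or exponential families; see
\cite{hansen,lehmann,torgersen} and, for recent examples,
Lou, Bresler and Pananjady \cite{lou}. The closest precedent that we know is due to
Goel and DeGroot \cite{goel}. They showed, for the gamma, normal and some other
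scale families, that the experiment with scale $\vartheta^{k_1}$ is at least as
informative as the one with scale $\vartheta^{k_2}$ if $k_1>k_2>0$. The family
$(S_p)$ is of none of these three types, and it does not have a monotone likelihood
ratio, even in $|x|$ \cite{mono}. We are not aware of earlier work on
\eqref{eq:def}.

Two questions are left open. We do not know whether Theorem~\ref{th:main} holds for
$0<r<1$, as its bivariate counterpart does. Nor do we know which of the maps
$p\mapsto\la p+k$ with $k\ge1$ in Theorem~\ref{th:nec}(iii) are realizable. Also,
our theorems assert only the existence of the kernels. The infinitesimal operators
behind them are explicit, but no sampling algorithm is claimed.

\section{Proofs}\label{proofs}

The plan is to move $p$ along a one-parameter flow and to describe the resulting
motion of the distribution by an operator that does not depend on $p$. If this
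operator obeys the minimum principle of a Markov generator, then every convex
measure of information is nonincreasing along the flow, by the usual
$H$-theorem computation. The randomization criterion of Blackwell and Le~Cam then
supplies the kernel (Lemma~\ref{lem:crit}).

The operator is found first in the bivariate case (Lemma~\ref{lem:L}). It comes from
the factorization
\begin{equation}\label{eq:factor}
 \frac{\partial}{\partial x}\ln\frac{(z+x)^{-z-m}}{(z'+x)^{-z'-m}}
 =\frac{(z'-z)(x-m)}{(z+x)(z'+x)}.
\end{equation}
For $m=\frac12$ this is the observation, central to \cite{exact,mono}, that all the
ratios $f_p/f_q$ change their direction of monotonicity at the same point $1$.
We apply it with $m=0$ and a \emph{negative} value $z'=-\si$. This converts division
by $z+\si$ into an integral operator that does not involve $z$.

The passage from the plane to the line is a multiplication by an independent
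arcsine variable, and we conjugate the operator by the corresponding Abel transform
(Lemma~\ref{lem:transfer}). Relating generators through beta variables is a known
device; see Carmona, Petit and Yor \cite{cpy}. The difficulty is that the inverse
Abel transform does not preserve positivity, so the minimum principle has to be
proved again. This is done in Lemmas~\ref{lem:R} and~\ref{lem:min}, which is where
the restriction $r\ge1$ enters.

Theorem~\ref{th:nec} is independent of this construction. Its part (ii) is based on
the classical equality case in the monotonicity of Fisher information, applied at
$a=0$.

\subsection{Statements of lemmas, and proofs of the main results}\label{lemmas}

\begin{lemma}\label{lem:anal}
For every bounded Borel function $g$, the function $p\mapsto\int g\dd S_p$ is
continuous on $(0,\infty]$ and extends from $(0,\infty)$ to a holomorphic function
in the half-plane $\Re p>0$. The extension is bounded for $\Re p\ge2$. The first
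sentence also holds for $S_p^{(2)}$.
\end{lemma}

\begin{lemma}\label{lem:score}
Let $\ell(x):=(x^4-2x^2-1)/4$. Then $p\,(f_p-f_\infty)\to\ell f_\infty$ in $L^1(\R)$
as $p\to\infty$.
\end{lemma}

The pointwise version of Lemma~\ref{lem:score} appears in \cite{exact}.

Put $z:=p/2$. Let $X_z$ and $Y_z$ be half the squared Euclidean length of an
observation from $S_p$ and from $S_p^{(2)}$, respectively. For finite $z$, their
densities with respect to $\mu(\mathrm{d}x):=x^{m-1}\dd x$ on $(0,\infty)$ are
\begin{equation}\label{eq:h}
 h_z(x):=\frac{\Gamma(z+m)}{\Gamma(m)\Gamma(z)z^m}\Big(1+\frac xz\Big)^{-z-m},
\end{equation}
with $m=\frac12$ for $X_z$ and $m=1$ for $Y_z$. Both variables have finite fourth
moments if $z>4$. The measure $S_p^{(2)}$ is rotation invariant and has marginal
$S_p$. Hence
\begin{equation}\label{eq:beta}
 X_z\overset{\mathrm d}=\beta Y_z,
\end{equation}
where $\beta$ is independent of $Y_z$ and has the arcsine density
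$1/(\pi\sqrt{t(1-t)})$ on $(0,1)$.

Let
\[
 \om(\si):=c_0+c_1\si,\quad\text{where } c_0\ge0 \text{ and } c_1\ge0.
\]
For $z\in(0,\infty]$ and $\tau\ge0$, define $z_\tau:=1/(2a_\tau)$ by
\begin{equation}\label{eq:flow}
 \frac{\mathrm{d}a_\tau}{\mathrm{d}\tau}=\frac{c_1}2-c_0a_\tau,
 \qquad a_0=a=\frac1{2z}.
\end{equation}
For finite $z$, this means that $\mathrm{d}z_\tau/\mathrm{d}\tau=z_\tau\,\om(-z_\tau)$.

Let $\cC$ be the space of bounded $C^\infty$ functions on $[0,\infty)$ whose
derivatives of each order are bounded. Say that a linear operator $M$, from $\cC$
to the Borel functions on $(0,\infty)$, has the \emph{minimum property} if $M1=0$
and
\[
 Mu(x)\ge0\quad\text{whenever } u\in\cC,\ u\ge0,\ x>0,\text{ and } u(x)=0.
\]

\begin{lemma}\label{lem:crit}
Let $(Z_z)$ be either of the families $(X_z)$ and $(Y_z)$. Suppose that $M$ has the
minimum property and that
\begin{equation}\label{eq:gen}
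 z\,\om(-z)\,\frac{\partial}{\partial z}\E u(Z_z)=\E Mu(Z_z)
 \quad\text{for all }u\in\cC\text{ and }z\in(4,\infty).
\end{equation}
Then for each $\tau\ge0$ there is a Markov kernel on $(0,\infty)$ that takes the law
of $Z_z$ to that of $Z_{z_\tau}$ for all $z\in(0,\infty]$.
\end{lemma}

Introduce the operator
\begin{equation}\label{eq:L}
 Lw(x):=x\,\om(x)\,w'(x)+Jw(x),
\end{equation}
where
\begin{equation}\label{eq:J}
 Jw(x):=\int_0^x\frac{x\,\om(\si)}{x-\si}
 \int_0^1\big[w\big(\si+(x-\si)t\big)-w(x)\big]\,\si t^{\si-1}\dd t\dd\si.
\end{equation}
It describes a particle that drifts upward and jumps downward, each jump being a
random contraction toward a random point $\si$ below the particle.

\begin{lemma}\label{lem:L}
The operator $M=L$ has the minimum property and satisfies \eqref{eq:gen} for
$Z_z=Y_z$.
\end{lemma}

Next, let
\[
 Bu(x):=\E u(\beta x)\quad\text{and}\quad
 Iw(x):=\int_0^x\frac{w(\xi)\dd\xi}{\sqrt{x-\xi}},
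\]
and for $w\in C^1[0,\infty)$ let
\begin{equation}\label{eq:A}
 Aw(x):=\sqrt x\,(Iw)'(x)=w(0)+x\int_0^1\frac{w'(xt)\dd t}{\sqrt{1-t}}.
\end{equation}

\begin{lemma}\label{lem:transfer}
The operator $M=ALB$ is well defined on $\cC$ and satisfies \eqref{eq:gen} for
$Z_z=X_z$.
\end{lemma}

\begin{lemma}\label{lem:R}
For $0<y<x$, let
\[
 R(x,y):=x\int_0^1\!\!\int_0^1\om(\si)\,\rho^{-3/2}\,t^\si\dd t\dd s,
 \quad\text{where}\quad \si:=y+s(x-y),\quad \rho:=s+(1-s)t.
\]
If $\om(\si)\equiv1$ or $\om(\si)\equiv\si+\frac12$, then $R(x,y)-c_1x$ is
nondecreasing in $x\in(y,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:min}
If $\om(\si)\equiv1$ or $\om(\si)\equiv\si+\frac12$, then $ALB$ has the minimum
property.
\end{lemma}

We now deduce the results of Section~\ref{intro} from these lemmas.

\begin{proof}[Proof of Theorem~\ref{th:plane}]
The case $\theta=0$ is trivial, so let $\theta>0$. It is enough to find a kernel for
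the family $(Y_z)$, since an observation from $S_p^{(2)}$ is obtained from $Y_z$ by
multiplying $\sqrt{2Y_z}$ by an independent uniformly distributed unit vector. Apply
Lemmas~\ref{lem:crit} and~\ref{lem:L} with $\om(\si)\equiv1$ and with
$\om(\si)\equiv\si$. By \eqref{eq:flow}, this gives kernels for the maps
$a\mapsto e^{-\tau}a$ and $a\mapsto a+\tau/2$, for all $\tau\ge0$. The map
$a\mapsto\theta a+b$ is a composition of two such maps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Again let $\theta>0$. It is enough to find a kernel for $(X_z)$, since
$\pm\sqrt{2X_z}$, with an independent symmetric sign, has the law $S_p$. By
Lemmas~\ref{lem:crit}, \ref{lem:transfer} and~\ref{lem:min}, there are kernels for
the maps
\[
 a\mapsto\theta_1a+1-\theta_1\quad\big(\om(\si)\equiv\si+\tfrac12\big)
 \qquad\text{and}\qquad a\mapsto\theta_2a\quad\big(\om(\si)\equiv1\big),
\]
for all $\theta_1,\theta_2\in(0,1]$. Take $\theta_2:=\theta+(1-\theta)/r$, which lies
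in $[\theta,1]$ because $r\ge1$, and $\theta_1:=\theta/\theta_2$. The first map
followed by the second is then $a\mapsto\theta a+(1-\theta)/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Let $K$ satisfy \eqref{eq:def}. We shall use the fact that $p$ is the tail index of
$S_p$:
\begin{equation}\label{eq:tail}
 \lim_{x\to\infty}\frac{-\ln S_p\big((x,\infty)\big)}{\ln x}=p
 \quad\text{for all }p\in(0,\infty].
\end{equation}

(i) If $p<q$ are in $P$, then $f_q\le cf_p$ for some real $c$. Hence
$S_{\psi(q)}\le cS_{\psi(p)}$, and \eqref{eq:tail} gives $\psi(q)\ge\psi(p)$.

(ii) By Lemma~\ref{lem:score}, the signed measures $\nu_p:=p(S_p-S_\infty)$ converge
in the total variation norm $\|\cdot\|$ to $\nu(\mathrm{d}x):=\ell(x)f_\infty(x)\dd x$.
In particular, $S_p\to S_\infty$. The kernel $K$ does not increase this norm. So,
letting $n\to\infty$ in $S_{p_n}K=S_{\psi(p_n)}$, we get $S_\infty K=S_\infty$.
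For large $n$ the number $\psi(p_n)$ is finite, and therefore
\[
 \nu_{p_n}K=\frac{p_n}{\psi(p_n)}\,\nu_{\psi(p_n)}.
\]
It follows that $p_n/\psi(p_n)\to\|\nu K\|/\|\nu\|\le1$. By assumption this limit is
at least $1$. Hence it equals $1$, and $\nu K=\nu$.

Let $T$ have the law $S_\infty$, and let $T'$ have the conditional law $K(T,\cdot)$
given $T$. Then $T'$ also has the law $S_\infty$, and the equality $\nu K=\nu$ says
that $\E(\ell(T)\mid T')=\ell(T')$. Thus
\[
 \E\big(\ell(T)-\ell(T')\big)^2=\E\ell(T)^2-\E\ell(T')^2=0.
\]
So, for Lebesgue almost all $x$, the measure $K(x,\cdot)$ is concentrated on
$\{y\colon\ell(y)=\ell(x)\}$. Consequently, for every $p\in P$, the function $\ell$
has the same distribution under $S_p$ as under $S_pK=S_{\psi(p)}$. For $x>\sqrt2$ we
have $\{y\colon\ell(y)>\ell(x)\}=\{y\colon|y|>x\}$. Now \eqref{eq:tail} gives
$\psi(p)=p$.

(iii) For each integer $p\ge2$ we have $f_p^2\le cf_{p-1}f_{p+1}$, with a real $c$
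depending on $p$. By the Cauchy--Schwarz inequality,
\[
 S_{\psi(p)}(U)^2=\Big(\int K(x,U)f_p(x)\dd x\Big)^2
 \le c\,S_{\psi(p-1)}(U)\,S_{\psi(p+1)}(U)
\]
for all Borel sets $U$. By \eqref{eq:tail}, $2\psi(p)\ge\psi(p-1)+\psi(p+1)$.
Together with (i), this shows that the increments $\psi(p+1)-\psi(p)$ form a
nonincreasing sequence of nonnegative integers. Hence there are integers $\la\ge0$
and $k$ such that $\psi(p)=\la p+k$ for all large $p\in\N$.

Let $p_0:=\inf\{p>0\colon\la p+k>0\}$. By Lemma~\ref{lem:anal}, for each Borel set
$U$ the difference $(S_pK)(U)-S_{\la p+k}(U)$ extends holomorphically to
$\Re p>p_0$, and it is bounded in some right half-plane. It vanishes at all large
integers, and these violate the Blaschke condition for that half-plane. So it
vanishes identically. That is,
\[
 S_pK=S_{\la p+k}\quad\text{for all real }p>p_0.
\]
If $k<0$, then $p_0=-k/\la>0$. Since $\sup_xf_q(x)\to0$ as $q\downarrow0$, letting
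$p\downarrow p_0$ would give $(S_{p_0}K)(U)=0$ for all bounded $U$, which is
impossible. Thus $k\ge0$, $p_0=0$, and $\psi(p)=\la p+k$ for all $p\in\N$. Finally,
if $\la=1$, then $k=0$ by (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
Part (i) follows from Theorem~\ref{th:main} with $r=\infty$. For part (ii), take
$r=1$ and $\theta=1-1/q$ in \eqref{eq:harm}. Then $\psi(p_*)=p$ and $\psi(\infty)=q$.
\end{proof}

\subsection{Proofs of the lemmas}\label{proofs-lemmas}

Below, $(\alpha)_n:=\alpha(\alpha+1)\cdots(\alpha+n-1)$, with $(\alpha)_0:=1$.

\begin{proof}[Proof of Lemma~\ref{lem:anal}]
Continuity follows from Scheff\'e's theorem. Define $f_p$ for $\Re p>0$ by
\eqref{eq:f}, with principal branches. If $\Re p\ge\varepsilon>0$, then
\[
 \Re\Big[p\ln\Big(1+\frac{x^2}p\Big)\Big]
 =\int_0^{x^2}\Re\Big(1-\frac v{p+v}\Big)\dd v
 \ge\int_0^{x^2}\Big(1-\frac v{\varepsilon+v}\Big)\dd v
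 =\varepsilon\ln\Big(1+\frac{x^2}\varepsilon\Big).
\]
Thus $|(1+x^2/p)^{-p/2}|\le(1+x^2/\varepsilon)^{-\varepsilon/2}$. Also,
$|1+x^2/p|\ge\max(1,x^2/|p|)$. So the densities of both $S_p$ and $S^{(2)}_p$ have
integrable majorants, locally uniformly in $p$, which gives the holomorphy. For
$\Re p\ge2$, the constant factor in \eqref{eq:f} is bounded, by Stirling's formula.
Hence $|f_p(x)|\le c/(1+x^2/2)$ there, with an absolute constant $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We have $\ln f_{1/a}(x)=\ln f_{1/a}(0)-\frac12\int_0^{x^2}\frac{1+a}{1+av}\dd v$, and
so
\[
 \frac{\partial}{\partial a}\ln f_{1/a}(x)
 =\frac{\partial}{\partial a}\ln f_{1/a}(0)
 +\frac12\int_0^{x^2}\frac{v-1}{(1+av)^2}\dd v.
\]
The first term on the right tends to $-\frac14$ as $a\downarrow0$, by the Stirling
expansion of $\Gamma'/\Gamma$. Hence
$\frac{\partial}{\partial a}f_{1/a}\to\ell f_\infty$ pointwise. For
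$0<a\le\frac16$, this derivative is bounded in absolute value by a constant multiple
of the integrable function $(1+x^4)(1+x^2/6)^{-3}$. The lemma now follows from the
mean value theorem and dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
We use the randomization criterion in the following form; see \cite{blackwell} for
finite index sets, and \cite{lecam} or \cite[Chapter~6]{torgersen} in general.
\begin{quote}
Let $(g_i)$ and $(\tilde g_i)$ be two families of probability densities, with the
same index set, with respect to a $\si$-finite measure $\mu$ on $(0,\infty)$. Suppose
that
\[
 \int H(\tilde g_{i_1},\dots,\tilde g_{i_n})\dd\mu
 \le\int H(g_{i_1},\dots,g_{i_n})\dd\mu
\]
for every finite collection of indices and every function $H$ that is a maximum of
finitely many linear forms. Then there is a Markov kernel that takes $g_i\mu$ to
$\tilde g_i\mu$ for all $i$.
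\end{quote}
Choose $\tau_0>0$ so that $z_\tau>4$ for all $z\in[5,6]$ and $\tau\in[0,\tau_0]$.
Take any $z^1,\dots,z^n$ in $[5,6]$, and let
$\bh_\tau(x):=(h_{z^1_\tau}(x),\dots,h_{z^n_\tau}(x))$. Let
$H=\max(\Lambda_1,\dots,\Lambda_N)$, where the $\Lambda_j$ are linear forms on
$\R^n$. For $\varepsilon>0$ and $v\in\R^n$ with $\bar v:=\sum_iv_i>0$, put
\[
 H_\varepsilon(v):=\varepsilon\bar v\,
 \ln\sum_{j=1}^N\exp\frac{\Lambda_j(v)}{\varepsilon\bar v}.
\]
This function is smooth, convex, and positively homogeneous of degree $1$, and
$0\le H_\varepsilon(v)-H(v)\le\varepsilon\bar v\ln N$.

Fix $\tau\in[0,\tau_0]$ and let $u_i(x):=(\partial_iH_\varepsilon)(\bh_\tau(x))$.
The gradient of $H_\varepsilon$ at $v$ is a smooth function of $v/\bar v$, and for
$v=\bh_\tau(x)$ the point $v/\bar v$ lies in a compact simplex. Also, each derivative
of $\ln h_z(x)$ in $x$ is bounded on $[0,\infty)$. Hence $u_i\in\cC$. Since the
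gradient is bounded and $\partial h_z/\partial z$ has a $\mu$-integrable majorant
locally uniformly in $z$, we may differentiate under the integral sign. By
\eqref{eq:gen},
\begin{equation}\label{eq:Htheorem}
 \frac{\mathrm{d}}{\mathrm{d}\tau}\int H_\varepsilon(\bh_\tau)\dd\mu
 =\sum_i\int u_i\,\frac{\partial h_{z^i_\tau}}{\partial\tau}\dd\mu
 =\int\sum_ih_{z^i_\tau}(x)\,Mu_i(x)\,\mu(\mathrm{d}x).
\end{equation}
For each fixed $x>0$, convexity and homogeneity show that the function
\[
 y\mapsto H_\varepsilon(\bh_\tau(x))-\sum_ih_{z^i_\tau}(x)\,u_i(y)
\]
is nonnegative and vanishes at $y=x$. By the minimum property, the last integrand in
\eqref{eq:Htheorem} is therefore nonpositive. Integrating in $\tau$ and letting
$\varepsilon\downarrow0$, we get $\int H(\bh_\tau)\dd\mu\le\int H(\bh_0)\dd\mu$.

So, for each $\tau\le\tau_0$ there is a kernel $K$ such that
$\E K(Z_z,U)=\P(Z_{z_\tau}\in U)$ for all Borel $U$ and all $z\in[5,6]$. By
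Lemma~\ref{lem:anal}, both sides are real-analytic in $z\in(0,\infty)$ and continuous
at $z=\infty$. Hence the equality holds for all $z\in(0,\infty]$. Larger values of
$\tau$ are reached by composing such kernels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
The minimum property is clear from \eqref{eq:L} and \eqref{eq:J}. For $w\in\cC$,
integration by parts in $t$ gives
\begin{equation}\label{eq:J2}
 Jw(x)=-x\int_0^x\om(\si)\int_0^1w'\big(\si+(x-\si)t\big)\,t^\si\dd t\dd\si.
\end{equation}
Let $G(y):=\P(Y_z>y)=(1+y/z)^{-z}$, so that the density of $Y_z$ is
$h_z(y)=zG(y)/(z+y)$. Note that
\[
 \frac{\partial}{\partial z}\ln G(y)
 =\int_0^y\Big(\frac1{z+y}-\frac1{z+\si}\Big)\dd\si
 \qquad\text{and}\qquad
 \frac{\om(-z)}{z+\si}=\frac{\om(\si)}{z+\si}-c_1.
\]
Using the second identity also with $y$ in place of $\si$, we obtain
\begin{equation}\label{eq:flux}
 z\,\om(-z)\frac{\partial G(y)}{\partial z}
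 =y\,\om(y)\,h_z(y)-\int_0^y\om(\si)\,\frac{zG(y)}{z+\si}\dd\si.
\end{equation}
By \eqref{eq:factor} with $m=0$ and $z'=-\si$,
\[
 -\frac{\partial}{\partial x}\,\frac{G(x)}{(x-\si)^\si}
 =\frac{z+\si}z\;\frac{x\,h_z(x)}{(x-\si)^{\si+1}}\quad\text{for }x>\si.
\]
Therefore, for $0<\si<y$,
\begin{equation}\label{eq:key}
 \frac{zG(y)}{z+\si}
 =\int_y^\infty\frac{x\,(y-\si)^\si}{(x-\si)^{\si+1}}\,h_z(x)\dd x.
\end{equation}
Now differentiate the identity $\E w(Y_z)=w(0)+\int_0^\infty w'(y)G(y)\dd y$ in $z$,
and use \eqref{eq:flux} and \eqref{eq:key}. This shows that
$z\,\om(-z)\frac{\partial}{\partial z}\E w(Y_z)$ equals
\[
 \int_0^\infty\Big[x\,\om(x)w'(x)
 -x\int_0^x\om(\si)\int_\si^xw'(y)\frac{(y-\si)^\si}{(x-\si)^{\si+1}}\dd y\dd\si\Big]
 h_z(x)\dd x.
\]
Fubini's theorem applies for $z>4$, because both terms in the brackets are
$O(1+x^3)$ even with $|w'|$ in place of $w'$. By \eqref{eq:J2} and the substitution
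$y=\si+(x-\si)t$, the expression in the brackets is $Lw(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
On monomials,
\begin{equation}\label{eq:mono}
 Bx^n=\frac{(1/2)_n}{n!}\,x^n\quad\text{and}\quad Ax^n=\frac{n!}{(1/2)_n}\,x^n.
\end{equation}
By polynomial approximation on compact intervals, $BAw=w$ for all
$w\in C^1[0,\infty)$.

Let $u\in\cC$ and $w:=Bu$, so that $w\in\cC$. By \eqref{eq:J2},
\[
 Jw(x)=-x^2\int_0^1\!\!\int_0^1\om(xs)\,t^{xs}\,w'\big(x(s+t-st)\big)\dd t\dd s.
\]
Hence $Jw$ and $Lw$ are in $C^1[0,\infty)$, with derivatives that are $O(1+x^3)$. By
\eqref{eq:A}, $ALw$ is continuous and is $O(1+x^4)$. So $ALw(X_z)$ is integrable for
$z>4$, and \eqref{eq:beta} gives
\[
 \E ALw(X_z)=\E BALw(Y_z)=\E Lw(Y_z)\quad\text{and}\quad \E u(X_z)=\E w(Y_z).
\]
Now apply Lemma~\ref{lem:L}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Fix $y>0$. The function $R$ is finite, since
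$\int_0^1\!\int_0^1\rho^{-3/2}\dd t\dd s=4\ln2$. Expanding
$\rho^{-3/2}=\big(1-(1-s)(1-t)\big)^{-3/2}$ by the binomial series and integrating in
$t$, we get $R(x,y)=\sum_{n\ge0}R_n(x)$, where
\[
 R_n(x):=x\int_0^1(1-s)^ng_n(\si)\dd s\quad\text{and}\quad
 g_n(\si):=\frac{(3/2)_n\,\om(\si)}{(\si+1)_{n+1}}.
\]
We have $R_n'(x)=\int_0^1(1-s)^n[g_n(\si)+xs\,g_n'(\si)]\dd s$. Write
$xs=s\si+s(1-s)(x-y)$, note that $(x-y)g_n'(\si)=\frac{\partial}{\partial s}g_n(\si)$,
and integrate this term by parts. The result is
\begin{equation}\label{eq:Rn}
 R_n'(x)=\int_0^1s(1-s)^n\gamma_n(\si)\dd s,
\end{equation}
where
\[
 \gamma_n(\si):=(n+2)g_n(\si)+\si g_n'(\si)
 =\frac{(3/2)_n}{(\si+1)_{n+1}}
 \Big[c_1\si+\om(\si)\Big(1+\sum_{j=1}^{n+1}\frac j{\si+j}\Big)\Big]\ge0.
\]
Thus every $R_n$ is nondecreasing, which settles the case $\om(\si)\equiv1$.

Now let $\om(\si)\equiv\si+\frac12$, so that $c_1=1$. By monotone convergence, it is
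enough to show that $\sum_{n\ge0}R_n'(x)\ge1$. Direct computation gives
\[
 \gamma_0(\si)=2-\frac{\si+2}{2(\si+1)^2}.
\]
Since $(\si+\frac12)\frac j{\si+j}\ge\frac12$ for $j\ge1$, we also have
\[
 \gamma_n(\si)\ge\tilde\gamma_n(\si):=\frac{(3/2)_n\,(4\si+n+2)}{2(\si+1)_{n+1}}.
\]
For $n\ge1$ the function $\tilde\gamma_n$ decreases on $[0,\infty)$, because its
logarithmic derivative is at most
\[
 \frac4{4\si+3}-\frac1{\si+1}-\frac1{\si+2}
 =\frac1{(4\si+3)(\si+1)}-\frac1{\si+2}<0.
\]
So both $(1-s)^n$ and $\tilde\gamma_n(\si)$ decrease in $s$. By \eqref{eq:Rn} and
Chebyshev's integral inequality for the probability measure $2s\dd s$ on $(0,1)$,
\[
 R_n'(x)\ge\frac2{(n+1)(n+2)}\int_0^1s\,\tilde\gamma_n(\si)\dd s
 \quad\text{for }n\ge1.
\]
Summing over $n$, we get
\[
 \sum_{n\ge0}R_n'(x)\ge1+\int_0^1\frac s{\si+1}
 \Big[\sum_{n\ge1}b_n(\si)-\frac{\si+2}{2(\si+1)}\Big]\dd s,
\]
where
\[
 b_n(\si):=\frac{(3/2)_n\,(4\si+n+2)}{(n+1)(n+2)\,(\si+2)_n}.
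\]
Since $b_1(\si)+b_2(\si)=1-\frac5{2(\si+2)(\si+3)}$, it remains to check that, for all
$\si\ge0$,
\begin{equation}\label{eq:WV}
 W(\si):=\sum_{n\ge3}b_n(\si)\ \ge\
 V(\si):=\frac1{2(\si+1)}+\frac5{2(\si+2)(\si+3)}-\frac12.
\end{equation}
The function $V$ decreases, with $V(0)=\frac5{12}$, $V(\frac12)=\frac5{42}$, and
$V(1)=-\frac1{24}$. The function $W$ is positive. It also decreases, because for
$n\ge3$ the logarithmic derivative of $b_n$ is at most
\[
 \frac4{4\si+5}-\frac1{\si+2}-\frac1{\si+3}
 =\frac3{(4\si+5)(\si+2)}-\frac1{\si+3}<0.
\]
Finally,
\begin{align*}
 W(\tfrac12)&=\frac32\sum_{n\ge3}\frac1{(n+1)(n+2)}\cdot\frac{n+4}{n+3/2}
 \ge\frac32\sum_{n\ge3}\frac1{(n+1)(n+2)}\Big(1+\frac2{n+3}\Big)
 =\frac9{20}>V(0),\\
 W(1)&\ge b_3(1)+b_4(1)=\frac{63}{640}+\frac{35}{640}=\frac{49}{320}>V(\tfrac12).
\end{align*}
Hence \eqref{eq:WV} holds on each of the intervals $[0,\frac12]$, $[\frac12,1]$, and
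$[1,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
Clearly, $ALB1=0$. Let $u\in\cC$ be nonnegative, with $u(x_0)=0$ for some $x_0>0$.
Then $u'(x_0)=0$ and $u(y)=O((y-x_0)^2)$. Put $v(y):=u(y)/\sqrt y$. We treat the two
terms of \eqref{eq:L} separately.

\smallskip\noindent\emph{The drift term.} We have
\[
 A\big[x\,\om(x)(Bu)'\big](x)
 =x\,\om(x)u'(x)+c_1\Big(\frac x2\,u(x)-\frac{\sqrt x}4\int_0^xv(y)\dd y\Big).
\]
For $u(x)=x^n$ this follows from \eqref{eq:mono} and the identity
$\frac{n(n+1)}{n+1/2}=n+\frac12-\frac1{4(n+1/2)}$. The general case follows by
polynomial approximation in $C^2[0,x]$. Therefore
\[
 ALBu(x_0)=\sqrt{x_0}\,\Big[(IJBu)'(x_0)-\frac{c_1}4\int_0^{x_0}v(y)\dd y\Big],
\]
and we have to show that
\begin{equation}\label{eq:goal}
 (IJBu)'(x_0)\ge\frac{c_1}4\int_0^{x_0}v(y)\dd y.
\end{equation}

\smallskip\noindent\emph{The jump term as an integral operator.} Let
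$e_y(\xi):=\frac1\pi(\xi-y)^{-1/2}$ for $\xi>y$, and $e_y(\xi):=0$ otherwise. Then
$Bu(\xi)=\int_0^\infty v(y)e_y(\xi)\dd y$ and
$\int_0^\infty y^{-1/2}e_y(\xi)\dd y=1$ for all $\xi>0$. If $0<\xi'<\xi$, then
$e_y(\xi')<e_y(\xi)$ only for $y\in[\xi',\xi)$, and so
\[
 \int_0^\infty\frac{|e_y(\xi')-e_y(\xi)|}{\sqrt y}\dd y
 =2\int_{\xi'}^\xi\frac{e_y(\xi)}{\sqrt y}\dd y
 =\frac4\pi\arcsin\sqrt{1-\frac{\xi'}\xi}\le2\sqrt{1-\frac{\xi'}\xi}.
\]
Define $Je_y$ by \eqref{eq:J}, and use this bound with $\xi'=\si+(\xi-\si)t\ge\si$.
It shows that the triple integral $\int_0^\infty y^{-1/2}Je_y(\xi)\dd y$, with its
integrand replaced by the absolute value, is at most $4\xi\om(\xi)$. By Fubini's
theorem,
\begin{equation}\label{eq:Q}
 IJBu(x)=\int_0^xv(y)\,Q(x,y)\dd y,\quad\text{where}\quad Q(x,y):=IJe_y(x),
\end{equation}
and
\begin{equation}\label{eq:Qbound}
 \int_0^xy^{-1/2}|Q(x,y)|\dd y\quad\text{is locally bounded in }x.
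\end{equation}
Moreover, for each $x$ and almost all $y\in(0,x)$, the integrations in $Q(x,y)$ may
be performed in any order.

\smallskip\noindent\emph{Computation of $Q$.} Split the integral in $\si$ in
\eqref{eq:J} at $\si=y$. First let $\si<y$. Then
$e_y(\si+(\xi-\si)t)=t^{-1/2}e_{y_t}(\xi)$, where $y_t:=\si+(y-\si)/t$. We have
$y_t<x$ if and only if
\[
 t>\kappa:=\frac{y-\si}{x-\si}.
\]
Apply the elementary integral
\[
 \int_{\eta}^x\frac{\xi}{\xi-\si}\,\frac{e_\eta(\xi)\dd\xi}{\sqrt{x-\xi}}
 =1+\frac\si{\sqrt{(\eta-\si)(x-\si)}}\qquad(\si<\eta<x)
\]
with $\eta=y_t$ and with $\eta=y$. The contribution of $\si$ to $Q(x,y)$ is then
$\om(\si)Q_\si(x,y)\dd\si$, where
\begin{align*}
 Q_\si(x,y)&=\int_\kappa^1\Big(t^{-1/2}+\frac{\si\sqrt\kappa}{y-\si}\Big)
 \si t^{\si-1}\dd t-1-\frac{\si\sqrt\kappa}{y-\si}\\
 &=\int_\kappa^1\si t^{\si-3/2}\dd t-1-\frac{\si\,\kappa^{\si+1/2}}{y-\si}.
\end{align*}
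The last expression decreases in $\kappa$, and hence it increases in $x$.

Now let $y<\si<\xi$, and write $\si=y+s(\xi-y)$ and $\rho=s+(1-s)t$. Then
$e_y(\si+(\xi-\si)t)=\rho^{-1/2}e_y(\xi)$ and
$\mathrm{d}\si/(\xi-\si)=\mathrm{d}s/(1-s)$. Also, by parts,
\[
 \int_0^1(\rho^{-1/2}-1)\,\si t^{\si-1}\dd t
 =\frac{1-s}2\int_0^1\rho^{-3/2}\,t^\si\dd t.
\]
So these values of $\si$ contribute $\frac12R(\xi,y)e_y(\xi)$ to $Je_y(\xi)$.
Altogether,
\[
 Q(x,y)=\int_0^y\om(\si)\,Q_\si(x,y)\dd\si+\frac12\,\E R\big(y+\beta(x-y),\,y\big).
\]
We take this formula as the definition of $Q(x,y)$ for all $0<y<x$, which does not
affect \eqref{eq:Q} or \eqref{eq:Qbound}. Since $\E\beta=\frac12$,
Lemma~\ref{lem:R} shows that $Q(x,y)-c_1x/4$ is nondecreasing in $x\in(y,\infty)$.

\smallskip\noindent\emph{Conclusion.} For $x\downarrow x_0$, this monotonicity,
together with \eqref{eq:Q} and \eqref{eq:Qbound}, gives
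\begin{align*}
 IJBu(x)-IJBu(x_0)
 &=\int_0^{x_0}v(y)\big[Q(x,y)-Q(x_0,y)\big]\dd y
 +\int_{x_0}^xu(y)\,\frac{Q(x,y)}{\sqrt y}\dd y\\
 &\ge\frac{c_1}4\,(x-x_0)\int_0^{x_0}v(y)\dd y-O\big((x-x_0)^2\big).
\end{align*}
Dividing by $x-x_0$ and passing to the limit, we obtain \eqref{eq:goal}.
\end{proof}

\end{document}
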